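\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts, times, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\Ex{\mathop{\rm I\!E}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\KNem{K_{\rm Nem}}
\def\R{\mathbb{R}}

\begin{document}

\title{Nemirovski's Inequality by Leaving One Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction.}

Variances of independent random variables add up, and one way to see this is to
leave out one summand at a time. Suppose that $X_1, \ldots, X_n$ are independent,
centered and square integrable, with sum $S_n$. Since $S_n - X_i$ is independent
of $X_i$,
\begin{equation}
\label{eq: real}
	\Ex S_n^2
	\ = \ \sum_{i=1}^n \Ex S_n X_i
	\ = \ \sum_{i=1}^n \Ex \bigl( S_n - (S_n - X_i) \bigr) X_i
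	\ = \ \sum_{i=1}^n \Ex X_i^2 .
\end{equation}

How much of this computation survives in the space $\ell_r^d = (\R^d, \|\cdot\|_r)$,
where $\|x\|_r = (\sum_j |x_j|^r)^{1/r}$ for $2 \le r < \infty$ and
$\|x\|_\infty = \max_j |x_j|$? From now on the $X_i$ are independent random vectors
in $\R^d$ with finite second moments, centered unless stated otherwise, and we ask
for a constant $K = K(d,r)$ such that
\begin{equation}
\label{ineq: Nem}
	\Ex \|S_n\|_r^2 \ \le \ K \sum_{i=1}^n \Ex \|X_i\|_r^2 .
\end{equation}
Nemirovski \cite{Nem} found that for $d \ge 2$ a universal multiple of
$\min(r, \log d)$ will do. The main theorem of D\"umbgen, van de Geer, Veraar and
Wellner \cite[Theorem 2.2]{DGVW} makes the constant explicit. Its core is the
statement that $K = r - 1$ works for finite $r$. We are aware of two routes to this
value:
\begin{quote}
(a) the second derivative of the squared norm;\\
(b) the hypercontractive two-point inequality.
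\end{quote}
Route (a) is taken by Pinelis \cite[Propositions 2.1 and 2.5]{Pin} and in
\cite{DGVW}. One bounds the second derivative of $t \mapsto \|x + ty\|_r^2$,
applies Taylor's formula, and proceeds by induction over the partial sums.
Route (b) leads to a parallelogram inequality, see Ball, Carlen and Lieb
\cite{BCL}. This settles the case of symmetric summands, and a further argument,
such as the iteration of Ricard and Xu \cite{RX}, removes the symmetry.

Our purpose is to prove the full theorem by the computation (\ref{eq: real})
itself. All it needs is one inequality for a pair of vectors. That inequality is
easy for vectors of equal length, and a quadratic form in two variables takes care
of all other lengths. Section~\ref{sec: Leave} presents the argument.
Section~\ref{sec: Max} is an independent supplement on $\ell_\infty^d$, where
we obtain the asymptotically optimal constant $1 + 2 \log(2d)$.
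Section~\ref{sec: Comparisons} compares methods and constants, and the remaining
proofs are collected in Section~\ref{sec: Proofs}.

\section{The leave-one-out approach: An inequality for the duality map.}
\label{sec: Leave}

\subsection{The spaces $\ell_r^d$}

Fix $r \in [2,\infty)$, and let $\psi(s) := |s|^{r-2} s$ for $s \in \R$, with the
convention $0^0 := 1$. The \textsl{duality map} $J : \R^d \to \R^d$ is given by
$J(0) := 0$ and
$$
	J(x) \ := \ \|x\|_r^{2-r} \bigl( \psi(x_j) \bigr)_{j=1}^d
	\quad\text{for} \ x \ne 0 .
$$
It satisfies $J(x)^\top x = \|x\|_r^2$ and $J(ax) = a J(x)$ for $a \in \R$.

\begin{lemma}
\label{lem: J}
For all $x, y \in \R^d$,
$$
	\bigl( J(x) - J(y) \bigr)^\top (x - y) \ \le \ (r - 1) \|x - y\|_r^2 .
$$
\end{lemma}

Here is the idea of the proof. Write $x = au$ and $y = bv$ with unit vectors $u$
and $v$. The left side is then a quadratic form in $(a,b)$ in which $a^2$ and
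$b^2$ have the same coefficient. The right side becomes such a form, too, if we
replace $\|\cdot\|_r$ with a smaller Euclidean seminorm in which $u$ and $v$ are
still equally long. Two forms of this kind need only be compared at
$(a,b) = (1, \pm 1)$. There the normalizing factors in $J$ equal one, and the
comparison can be made coordinate by coordinate.

Now we repeat (\ref{eq: real}). The components of $J(x)$ are at most $\|x\|_r$ in
absolute value, so all expectations below exist, and
$\Ex J(S_n - X_i)^\top X_i = 0$ by independence. Therefore
\begin{eqnarray}
	\Ex \|S_n\|_r^2
	\ = \ \sum_{i=1}^n \Ex J(S_n)^\top X_i
	& = & \sum_{i=1}^n \Ex \bigl( J(S_n) - J(S_n - X_i) \bigr)^\top X_i \nonumber \\
	& \le & (r - 1) \sum_{i=1}^n \Ex \|X_i\|_r^2 .
\label{ineq: r-1}
\end{eqnarray}
The dimension enters as in \cite{Nem} and \cite{DGVW}. For $2 \le q \le r \le \infty$
we have the familiar bounds $\|x\|_r \le \|x\|_q \le d^{1/q - 1/r} \|x\|_r$. If $q$
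is finite, then (\ref{ineq: r-1}) with exponent $q$ gives
\begin{equation}
\label{ineq: q}
	\Ex \|S_n\|_r^2
	\ \le \ \Ex \|S_n\|_q^2
	\ \le \ (q - 1) d^{2/q - 2/r} \sum_{i=1}^n \Ex \|X_i\|_r^2 .
\end{equation}
Optimizing over $q$ yields the theorem of \cite{DGVW}:

\begin{theorem}
\label{thm: main}
Let $2 \le r \le \infty$. Then (\ref{ineq: Nem}) is true with $K$ equal to
$$
	\KNem(d,r) \ := \ \inf_{q \in [2,r] \cap \R} (q - 1) d^{2/q - 2/r} .
$$
Moreover,
\begin{itemize}
\item[\rm (i)] $\KNem(d,r) = d^{1 - 2/r}$ for $d \le 7$;
\item[\rm (ii)] $\KNem(d,r) \le r - 1$;
\item[\rm (iii)] $\KNem(d,r) \le 2e \log d - e$ for $d \ge 3$;
\item[\rm (iv)] $\KNem(d,\infty) \ge 2e \log d - 2e$.
\end{itemize}
\end{theorem}

Part (iv) is slightly stronger than the bound $2e \log d - 3e$ given in \cite{DGVW}.

\begin{remark}
Leaving out one summand is a basic step of Stein's method. Chatterjee \cite{Cha}
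and Mackey et al.\ \cite{MJCFT} derive moment inequalities from its version for
exchangeable pairs and a mean value inequality for powers. Their test functions
are not normalized, and their bounds involve higher moments of the summands.
\end{remark}

\begin{remark}
The inequality in Lemma~\ref{lem: J} is known, see Xu \cite{Xu}. What we believe to
be new is its proof by reduction to $(a,b) = (1,\pm 1)$. That proof exploits the
fact that the numbers $|u_j|^r - |v_j|^r$ sum to zero. Terms of this kind also
appear in Fradelizi et al.\ \cite[Appendix A]{FMNZ}, in the proof of a H\"older
estimate for the duality map with an exponent below two.
\end{remark}

\subsection{General $L_r$-spaces}

Let $\mu$ be a $\sigma$-finite measure and $2 \le r < \infty$. For $f \in L_r(\mu)$
put $J(f) := \|f\|_r^{2-r} \psi(f)$, again with $J(0) := 0$. The proof of
Lemma~\ref{lem: J} applies without change, with integrals in place of sums. Although
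Theorem~\ref{thm: main} no longer depends on it, we thus also recover the smoothness
inequality on which route (a) rests \cite[Lemmas 2.1 and 2.4]{DGVW}:

\begin{corollary}
\label{cor: smooth}
For all $f, g \in L_r(\mu)$,
$$
	0 \ \le \ \|f + g\|_r^2 - \|f\|_r^2 - 2 \int J(f) g \, d\mu
	\ \le \ (r - 1) \|g\|_r^2 .
$$
\end{corollary}

\section{The maximum norm: Mean plus variance.}
\label{sec: Max}

By \cite[Example 1.2]{DGVW}, admissible constants $K(d,\infty)$ in
(\ref{ineq: Nem}) are at least $(2 - o(1)) \log d$ as $d \to \infty$.
Theorem~\ref{thm: main} misses this bound by a factor $e$. The gap closes if the
mean and the variance of the norm are estimated separately.

\begin{theorem}
\label{thm: max}
Whether or not the vectors $X_i$ are centered,
\begin{equation}
\label{ineq: max}
	\Ex \|S_n - \Ex S_n\|_\infty^2 \ \le \ K \sum_{i=1}^n \Ex \|X_i\|_\infty^2
\end{equation}
holds with $K = 1 + 2 \log(2d)$.
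\end{theorem}

We have not seen this constant in print, but the ingredients are classical. The mean
is bounded by the potential argument for exponential weights, see Cesa-Bianchi and
Lugosi \cite[Chapter 2]{CBL}. The variance is bounded by Yurinskii's martingale
method in the form of \cite[Lemma 5.2]{Pin}. Concentration around the mean was
brought to bear on Nemirovski's inequality by Massart and Rossignol \cite{MR}; see
also Boucheron, Lugosi and Massart \cite[Chapter 11]{BLM}.

\section{Comparisons.}
\label{sec: Comparisons}

\paragraph{The methods:}
The shortest earlier proof of (\ref{ineq: r-1}) that we know is route (a). Its
formula for the second derivative fits into one display, but three further steps
surround it. First, the differentiation has to be justified, and for $r > 2$ and
$d \ge 2$ the squared norm is not twice differentiable at the origin. In \cite{DGVW}
this point is treated as an exception, with a dominated convergence argument in
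addition for $L_r(\mu)$, while \cite{Pin} passes to finite dimensions and smooths
the norm. Then the local bound has to be integrated twice, and finally the result
has to be iterated.

These steps are absent from the present proof, in which no norm is differentiated.
It uses the fundamental theorem of calculus for two powers of a real variable,
convexity of powers, and H\"older's inequality. Vectors or coordinates equal to zero
need no special care. The proof of (i)--(iv) is shorter as well, since we neither
locate the optimal $q$ nor check small dimensions numerically.

\paragraph{The constants:}
Table~\ref{tab: K} lists values of $K$ in (\ref{ineq: max}), the first three rows
being those of \cite{DGVW}. Theorem~\ref{thm: max} improves on the second and third
rows for every $d$, and on the first row for $d \ge 5$. It also improves on the
constant $(1 + 2.9 \sqrt{\log(2d)})^2$ which truncation gives for symmetric summands,
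so it contains both parts of \cite[Theorem 4.3]{DGVW}. For symmetric summands,
however, the type 2 constant $2 \log(2d)$ of \cite{DGVW} is smaller by one.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}
	\hline
	& Arbitrary means & Mean zero \\
	\hline\hline
	Theorem~\ref{thm: main}, $d \ge 3$ & $8e \log d - 4e$ & $2e \log d - e$ \\
	\hline
	Type 2 & $8 \log(2d)$ & $8 \log(2d)$ \\
	\hline
	Truncation & $\bigl( 1 + 3.46 \sqrt{\log(2d)} \bigr)^2$
		& $\bigl( 1 + 3.46 \sqrt{\log(2d)} \bigr)^2$ \\
	\hline
	Theorem~\ref{thm: max} & $1 + 2 \log(2d)$ & $1 + 2 \log(2d)$ \\
	\hline
\end{tabular}
\caption{Constants for the maximum norm.}
\label{tab: K}
\end{table}

\section{Proofs.}
\label{sec: Proofs}

\subsection{Proofs for Section~\ref{sec: Leave}}

\paragraph{Proof of Lemma~\ref{lem: J}.}
Write $x = au$ and $y = bv$ with $a, b \ge 0$ and $\|u\|_r = \|v\|_r = 1$. For
$t \in [0,1]$ and $z \in \R^d$ define
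$$
	m_j(t) \ := \ \sqrt{t u_j^2 + (1 - t) v_j^2} ,
	\qquad
	Q(z) \ := \ (r - 1) \sum_{j=1}^d z_j^2 \int_0^1 m_j(t)^{r-2} \, dt .
$$
By convexity, $m_j(t)^r \le t |u_j|^r + (1 - t) |v_j|^r$, so $\|m(t)\|_r \le 1$.
H\"older's inequality $\sum_j m_j(t)^{r-2} z_j^2 \le \|m(t)\|_r^{r-2} \|z\|_r^2$ then
gives $Q(z) \le (r - 1) \|z\|_r^2$. Hence it is enough to show that the quadratic
form
$$
	F(a,b) \ := \ Q(au - bv) - \bigl( a J(u) - b J(v) \bigr)^\top (au - bv)
$$
is nonnegative on $\R^2$. The coefficients of $a^2$ and $b^2$ are $Q(u) - 1$ and
$Q(v) - 1$. They coincide, because
$$
	\sum_{j=1}^d (u_j^2 - v_j^2) \int_0^1 m_j(t)^{r-2} \, dt
	\ = \ \frac{2}{r} \sum_{j=1}^d \bigl( |u_j|^r - |v_j|^r \bigr) \ = \ 0 .
$$
Consequently,
$$
	4 F(a,b) \ = \ (a + b)^2 F(1,1) + (a - b)^2 F(1,-1) .
$$
Finally, $\psi$ is odd with $\psi'(s) = (r - 1) |s|^{r-2}$, and
$|t u_j \pm (1 - t) v_j| \le m_j(t)$ by convexity of the square. Thus
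\begin{eqnarray*}
	\bigl( J(u) \mp J(v) \bigr)^\top (u \mp v)
	& = & (r - 1) \sum_{j=1}^d (u_j \mp v_j)^2
		\int_0^1 |t u_j \pm (1 - t) v_j|^{r-2} \, dt \\
	& \le & Q(u \mp v) ,
\end{eqnarray*}
which says that $F(1, \pm 1) \ge 0$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{thm: main}.}
Inequality (\ref{ineq: Nem}) follows from (\ref{ineq: q}). For (i)--(iv) put
$L := 2 \log d$, so that $d^{2/q} = e^{L/q}$.

(i) Since $1/s$ is convex on $(0,\infty)$ and $\log 7 < 2$, every $q \ge 2$ satisfies
$$
	\log(q - 1) \ = \ \int_1^{q-1} \frac{ds}{s}
	\ \ge \ \frac{q - 2}{q/2} \ \ge \ (1 - 2/q) \log d .
$$
Thus $(q - 1) d^{2/q} \ge d$, with equality for $q = 2$.

(ii) For finite $r$ take $q = r$.

(iii) Here $L > 2$. If $r \ge L$, the choice $q = L$ gives
$\KNem(d,r) \le e (L - 1)$. If $r < L$, the same bound follows from (ii).

(iv) For $q \ge 2$ we have $q/(q - 1) \le 1 + 2/q \le e^{2/q}$. As $e^s \ge es$ for
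all $s \in \R$,
$$
	(q - 1) e^{L/q} \ \ge \ q \, e^{(L - 2)/q} \ \ge \ e (L - 2) .
	\eqno{\Box}
$$

\paragraph{Proof of Corollary~\ref{cor: smooth}.}
By H\"older's inequality,
$$
	2 \int J(f) (f + g) \, d\mu \ \le \ 2 \|f\|_r \|f + g\|_r
	\ \le \ \|f\|_r^2 + \|f + g\|_r^2 ,
$$
and this is the lower bound. Now let $f_k := f + (k/N) g$ for $k = 0, 1, \ldots, N$.
For $k \ge 1$, the lower bound for the pair $(f_k, - g/N)$ and Lemma~\ref{lem: J} for
the pair $(f_k, f)$ give
$$
	\|f_k\|_r^2 - \|f_{k-1}\|_r^2
	\ \le \ \frac{2}{N} \int J(f_k) g \, d\mu
	\ \le \ \frac{2}{N} \int J(f) g \, d\mu + \frac{2k}{N^2} (r - 1) \|g\|_r^2 .
$$
Sum over $k = 1, \ldots, N$ and let $N \to \infty$. \hfill $\Box$

\subsection{Proof for Section~\ref{sec: Max}}

\paragraph{Proof of Theorem~\ref{thm: max}.}
Let $Z := \|S_n - \Ex S_n\|_\infty$ and $\Gamma := \sum_i \Ex \|X_i\|_\infty^2$. We
show that $\Var(Z) \le \Gamma$ and $(\Ex Z)^2 \le 2 \Gamma \log(2d)$. Adding the two
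bounds proves the theorem.

Write $\Ex_i$ for conditional expectation given $X_1, \ldots, X_i$. The variable
$Z_i := \|S_n - X_i - \Ex S_n\|_\infty$ does not involve $X_i$, so
$\Ex_i Z_i = \Ex_{i-1} Z_i$. With $\eta_i := \Ex_i (Z - Z_i)$ we therefore have
$\Ex_i Z - \Ex_{i-1} Z = \eta_i - \Ex_{i-1} \eta_i$, and $|\eta_i| \le \|X_i\|_\infty$
by the triangle inequality. Since martingale differences are orthogonal,
$$
	\Var(Z) \ = \ \sum_{i=1}^n \Ex (\eta_i - \Ex_{i-1} \eta_i)^2
	\ \le \ \sum_{i=1}^n \Ex \eta_i^2 \ \le \ \Gamma .
$$

As to the mean, Jensen's inequality and Hoeffding's lemma \cite{Hoe} state that
$$
	\Ex \xi \ \le \ \log \Ex e^\xi \ \le \ \Ex \xi + c^2/2
$$
for any random variable $\xi$ with values in $[-c,c]$. Let $B$ consist of the $d$
standard basis vectors and their negatives, and put
$G(x) := \log \sum_{z \in B} \exp(z^\top x)$. Then $G(x) \ge \|x\|_\infty$ and
$G(0) = \log(2d)$. The weights $\exp(z^\top x - G(x))$ define a probability
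distribution on $B$, whose mean we call $g(x)$. Taking $\xi = z^\top y$ under this
distribution, we find that
$$
	g(x)^\top y \ \le \ G(x + y) - G(x) \ \le \ g(x)^\top y + \|y\|_\infty^2 / 2
	\quad\text{for all} \ x, y \in \R^d .
$$
For a square integrable random vector $Y$ and $x' := x - \Ex Y$, the upper bound
followed by the lower bound yields
\begin{eqnarray*}
	\Ex G(x + Y - \Ex Y)
	& \le & G(x') + g(x')^\top \Ex Y + \Ex \|Y\|_\infty^2 / 2 \\
	& \le & G(x) + \Ex \|Y\|_\infty^2 / 2 .
\end{eqnarray*}
Let $\lambda > 0$, and apply this to $Y = \lambda X_i$ for $i = n, \ldots, 1$, each
time conditionally on the preceding vectors. The result is
$$
	\lambda \Ex Z \ \le \ \Ex G \bigl( \lambda (S_n - \Ex S_n) \bigr)
	\ \le \ \log(2d) + \lambda^2 \Gamma / 2 .
$$
Dividing by $\lambda$ and taking the infimum over $\lambda > 0$ gives
$\Ex Z \le \sqrt{2 \Gamma \log(2d)}$. \hfill $\Box$

\end{document}
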